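\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\LEX}{L_{\sf EX}}
\newcommand{\LCOS}{L_{\sf CO,SYM}}
\newcommand{\LPRS}{L_{\sf PR,SYM}}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\begin{document}

\title{Generating Common Randomness and Breaking Symmetry through Mean-Field Coupling in Decentralized Exchangeable Teams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ identical decision makers (DMs) who control diffusions coupled through a mean-field term in the drift, observe only their own states, and use the same privately randomized policy. We ask how long they must signal through the coupling to produce the correlated randomization that exchangeable policies require. For the basic model, in which the noise is standard and the drift is the average of actions in $[-1,1]$, we find three time scales. i) Common randomness appears at time $\frac{\pi}{2}\log N+O(1)$. Before this window only i.i.d.\ laws can be generated in the large population limit, and after it every infinitely exchangeable law can. ii) When the DMs divide into two groups, the least mean square imbalance at time $T$ is $(1+o(1))N/T$ for $1\ll T\ll N$. For even $N$, an exact split is possible with probability tending to one if and only if $T/N\to\infty$. iii) The worst-case loss due to symmetry, over exchangeable costs with values in $[0,1]$, tends to one for $T\le(2-\delta)N\log N$ and to zero for $T\geq CN\log N$. The impossibility results hold for every nondegenerate model whose drift is Lipschitz in the empirical average of a bounded statistic, with the coupling normalized to unit strength; for the mean square imbalance we require this dependence to be affine. In this class we also obtain a propagation of chaos estimate that is uniform over decentralized policies and has the optimal exponential growth rate $2/\pi$.
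\end{abstract}

\section{Introduction}

In a stochastic team, several decision makers (DMs) minimize one cost while acting on different information \cite{Rad62,YB13}. The team is exchangeable if relabeling the DMs leaves the problem unchanged. For such teams in continuous time, Sanjari, Saldi and Y\"uksel \cite{SSY24} work with three nested classes of randomized policies,
\[
\LPRS^N\subset\LCOS^N\subset\LEX^N .
\]
In the first, the DMs draw their policies independently from one distribution. In the second, they do so after seeing a common random variable. In the third, the joint law is only required to be permutation invariant, so that the DMs can, for example, be dealt distinct roles. The third class is without loss for a finite team, and \cite{SSY24} gives conditions under which the first is asymptotically optimal on a fixed horizon. Related limit theorems and performance bounds appear in \cite{Lac17,SSY23,JL23,BSS26,BK26}. For finite $N$, identical policies can be strictly suboptimal \cite{AM14}.

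In this theory, the correlation needed for the two larger classes is supplied from outside. However, as noted in \cite{SSY24}, coupled dynamics allow the DMs to signal to each other. This suggests that identical DMs might produce the correlation themselves. \emph{Starting from $\LPRS^N$, how long must the DMs interact through the mean field before they can implement the policies in $\LCOS^N$, and those in $\LEX^N$?} We are not aware of earlier work on this question. It is not answered by the mean-field limit on a fixed horizon, in which the DMs remain independent.

One related line of work concerns quantitative propagation of chaos. Entropy methods apply to bounded measurable interactions and hence to irregular policies \cite{JW16,Lac23}. For pair interactions bounded by one, \cite[Theorem 2.2 and Corollary 2.6]{Lac23} bounds the relative entropy of $k$ particles at the optimal order $(k/N)^2$. The constant there, which was not optimized, is of order $Te^{12T}$, and so covers horizons up to about $\frac16\log N$. Conversely, it is well known that an instability amplifies small fluctuations in logarithmic time \cite{Bak08,HN16}. Our estimate has the weaker order $k/N$ on a fixed horizon, but it identifies the fastest instability that decentralized policies can create, and with it the exact horizon of independence.

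A second line of work concerns anonymous agents with noisy communication. Amplification of a weak bias by repeated majorities is used in \cite{FHK13,DKNV24}. In the noisy pull model, \cite{BFKN17} gives lower bounds for spreading the bit of a single source, and \cite{CGN18} shows that consensus is exponentially easier than broadcast. This separation has the same origin as the one between our first two time scales. Naming over a noiseless beeping channel is studied in \cite{CDT16}, and symmetry breaking among identical users of a noisy multiway channel in \cite{ZCY26}. In our setting there is no source and no common observation, and one DM changes the drift of another by only $O(1/N)$.

We study dynamics of the form
\begin{equation}\label{eq:model}
dX^i_t=b_t(X^i_t,U^i_t,m_t)\,dt+\sigma_t(X^i_t)\,dW^i_t,\qquad m_t=\frac1N\sum_{j=1}^N\beta_t(X^j_t,U^j_t),
\end{equation}
where the noise is nondegenerate, $|\beta|\le1$, and $\sigma^{-1}b$ is $1$-Lipschitz in $m$ (Assumption \ref{as:1}). Our lower bounds concern this class. Our constructions concern its simplest member, which we call the \emph{basic model}:
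\begin{equation}\label{eq:basic}
dX^i_t=\frac1N\sum_{j=1}^N U^j_t\,dt+dW^i_t,\qquad X^i_0=0,\qquad U^i_t\in[-1,1].
\end{equation}
This is an instance of the coupled dynamics of \cite{SSY24}. Each DM observes only its own state history and a private random seed. The DMs know $N$, share a clock, and have unrestricted memory. Our results are as follows.

\begin{enumerate}
\item For \eqref{eq:model}, Theorem \ref{th:growth} shows that the mean square distance from $m_t$ to the McKean--Vlasov mean field is at most $Ce^{2t/\pi}/N$, for all decentralized policies, identical or not. The constant $C$ is absolute, and the exponent $2/\pi$ cannot be lowered.
\item Theorem \ref{th:common} shows that identical DMs generate only i.i.d.\ laws in the limit if $T-\frac\pi2\log N\to-\infty$. In the basic model they generate every infinitely exchangeable law if $T-\frac\pi2\log N\to+\infty$.
\item Suppose that identical DMs must divide into two equal groups. If $b$ is affine in $m$ and $T\ll N$, Theorem \ref{th:split} bounds the mean square imbalance below by $(1-o(1))N/(1+\sqrt T)^2$. In the basic model this is attained, including the constant, for $1\ll T\ll N$. By Theorem \ref{th:exact}, an exact split with probability tending to one requires $T/N\to\infty$, and for even $N$ this suffices in the basic model.
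\item Theorem \ref{th:label} shows that the worst-case loss due to symmetry, over exchangeable costs with values in $[0,1]$, tends to one if $T\le(2-\delta)N\log N$ for a fixed $\delta>0$. In the basic model it tends to zero for $T\geq CN\log N$. We do not determine the best constant at this last scale.
\end{enumerate}

The table summarizes the answer for the basic model.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
What the DMs generate & Time needed & Result\\\hline
common randomness & $\frac\pi2\log N+O(1)$ & Theorem \ref{th:common}\\
two groups with mean square imbalance $v$, $1\ll v\ll N$ & $(1+o(1))N/v$ & Theorem \ref{th:split}\\
two equal groups & $\gg N$ & Theorem \ref{th:exact}\\
$N$ distinct labels & $\Theta(N\log N)$ & Theorem \ref{th:label}
\end{tabular}
\end{center}

\section{Teams with Coupled Dynamics}

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and logarithms are natural. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable and $|h|_t=(\int_0^t|h_s|^2ds)^{1/2}$ for a path $h$. The letter $G$, with or without indices, denotes a standard normal variable. We set $\sgn(0)=1$ and
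\[
a:=2/\pi,\qquad \varphi(x):=\E[\sgn(x+G)].
\]

\subsection{Dynamics and Admissible Policies}

In \eqref{eq:model}, the states lie in $\mathbb R^d$, the actions lie in a Borel space $\mathbb U$, and $\beta$ takes values in a separable Hilbert space $\mathbb H$. The initial states are i.i.d., and DM$^i$ has a private seed $R^i$ that is uniform on $[0,1]$. The initial states, the seeds and the Brownian motions $W^i$ are mutually independent.

\begin{assumption}\label{as:1}
The coefficients are Borel measurable, and:
\begin{itemize}
\item[(i)] $\sigma_t$ is Lipschitz uniformly in $t$, and $\sigma_t(x)$, $\sigma_t^{-1}(x)$ and $b_t(x,u,0)$ are bounded.
\item[(ii)] $|\beta_t(x,u)|\le1$.
\item[(iii)] $|\sigma_t^{-1}(x)(b_t(x,u,m)-b_t(x,u,m'))|\le|m-m'|$ for all $m,m'\in\mathbb H$.
\end{itemize}
\end{assumption}

The constants in (ii) and (iii) only fix the unit of time. If they are $K_1$ and $K_2$, rescaling shows that our bounds hold with $T$ replaced by $(K_1K_2)^2T$ and $m$ by $m/K_1$.

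\begin{definition}[Admissible policies]
A policy of DM$^i$ is a progressively measurable rule $U^i_t=\gamma^i_t(R^i,X^i_{[0,t]})$. We write $Z^i=(R^i,X^i_{[0,T]})$ for the information of DM$^i$ at the horizon $T$.
\end{definition}

By Girsanov's theorem, \eqref{eq:model} has a weak solution, unique in law, for every $\gamma^{1:N}$. We denote the law of $Z^{1:N}$ by $P$ and the expectation by $\E$.

\subsection{Sets of Randomized Policies Generated by Signaling}

Let $\mathbb A$ be a Polish space and $L^N=\mathcal P(\mathbb A^N)$. Let $\LPRS^N$, $\LCOS^N$ and $\LEX^N$ consist of the i.i.d.\ laws, their mixtures, and the permutation invariant laws. We drop the superscript for the corresponding sets of laws on $\mathbb A^{\mathbb N}$. De Finetti's theorem states that $\LCOS=\LEX$. When $\mathbb A$ is the space of policies of one DM for a subsequent task, these are the classes of \cite{SSY24}.

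\begin{definition}[Symmetric protocols]
A symmetric protocol of length $T$ consists of one policy $\gamma$, used by every DM on $[0,T]$, and one Borel map $\alpha$ with values in $\mathbb A$. Both may depend on $N$ and $T$. The output of DM$^i$ is $A^i=\alpha(Z^i)$. The set of all resulting laws of $A^{1:N}$ is denoted by $L^N(T)$.
\end{definition}

The sets $L^N(T)$ increase with $T$, and $\LPRS^N=L^N(0)\subset L^N(T)\subset\LEX^N$. We want to know how fast they grow.

\subsection{Silent DMs and an Approximate Mean-Field Equation}

The three lemmas below underlie all our lower bounds. They hold under Assumption \ref{as:1} for arbitrary policies $\gamma^{1:N}$, and are proved in Appendix \ref{ap:lemmas}.

For a bounded measurable path $h:[0,T]\to\mathbb H$, let $Q^i_h$ be the law of $Z^i$ when $m$ is replaced by $h$ in the equation of DM$^i$. We write $Q^i_hf$ for the integral of $f$ under this law.

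\begin{lemma}\label{le:response}
If $f$ is a function of $Z^i$ with values in the unit ball of a separable Hilbert space, then $|Q^i_hf-Q^i_{h'}f|\le\sqrt a\,|h-h'|_T$.
\end{lemma}

This is a comparison with a Gaussian shift, in the spirit of \cite{Haj85}. Pinsker's inequality would give the constant $1$ in place of $\sqrt{2/\pi}$.

For a set $I$ of DMs, let $m^I_t=\frac1N\sum_{j\notin I}\beta_t(X^j_t,U^j_t)$. Let $P^I$, with expectation $\E^I$, be the law of $Z^{1:N}$ when $m$ is replaced by $m^I$ in every equation. Under $P^I$ the DMs in $I$ are \emph{silent}: they respond to the mean field but do not contribute to it. We write $P^i$ and $P^{12}$ for $I=\{i\}$ and $I=\{1,2\}$, and likewise for $m^I$ and $\E^I$. Note that $P^\emptyset=P$.

\begin{lemma}\label{le:silent}
For all sets $I,J$ of DMs:
\begin{itemize}
\item[(i)] Under $P^I$ and given $(Z^j)_{j\notin I}$, the variables $Z^i$, $i\in I$, are independent with laws $Q^i_{m^I}$.
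\item[(ii)] For $q\geq1$, $\E^I[(dP^J/dP^I)^q]\le\exp\big(q(q-1)|I\triangle J|^2\,T/(2N)\big)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{le:cons}
For each $i$, let $f^i$ be a function of $Z^i$ with values in the unit ball of a common separable Hilbert space. Then
\[
\Big\|\frac1N\sum_{i=1}^N\big(f^i(Z^i)-Q^i_mf^i\big)\Big\|_2\le C\sqrt{\frac{1+T}N},
\]
where $Q^i_m$ is $Q^i_h$ evaluated at the realized path $h=m$.
\end{lemma}

Lemma \ref{le:cons} says that the realized mean field nearly solves the McKean--Vlasov consistency equation whenever $T\ll N$, however unstable that equation is. The proof removes one DM at a time, as in the cavity method. Approximate mean-field equations for spin systems are obtained in a similar way in \cite{Cha07}.

\section{Common Randomness: The Threshold $\frac\pi2\log N$}

The first step in the hierarchy leads to the following question.

\begin{itemize}
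\item[{\bf Q1)}] {\it For how long do the DMs stay independent under every decentralized policy, and how soon afterwards can they share a random variable?}
\end{itemize}

Set $\Phi_t(h)=\frac1N\sum_iQ^i_h[\beta_t(X^i_t,U^i_t)]$. The next theorem is proved in Appendix \ref{ap:growth}.

\begin{theorem}\label{th:growth}
Let Assumption \ref{as:1} hold and let $\gamma^{1:N}$ be arbitrary admissible policies. The equation $\bar m=\Phi(\bar m)$ has a unique solution, and for all $N$ and $t\le T$,
\[
\E|m_t-\bar m_t|^2\le\frac{Ce^{2t/\pi}}N,\qquad H\Big(P\,\Big|\,\bigotimes_{i=1}^NQ^i_{\bar m}\Big)\le Ce^{2T/\pi},
\]
where $H$ denotes relative entropy.
\end{theorem}

The theorem requires no regularity of the policies. It also does not require the likelihood ratio between the coupled and decoupled systems to converge to one, which is assumed in the treatment of coupled dynamics in \cite{SSY24}.

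For a sequence $T_\bullet=(T_N)$ of horizons, let $L(T_\bullet)$ be the set of laws on $\mathbb A^{\mathbb N}$ that are limits of laws in $L^N(T_N)$ as $N\to\infty$. Here a limit means weak convergence of the first $k$ coordinates for every $k$. Appendix \ref{ap:common} proves the following answer to Q1.

\begin{theorem}\label{th:common}
Let $\mathbb A$ be a Polish space.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:1}, if $T_N-\frac\pi2\log N\to-\infty$, then $L(T_\bullet)=\LPRS$.
\item[(ii)] In the basic model, if $T_N-\frac\pi2\log N\to+\infty$, then $L(T_\bullet)=\LCOS=\LEX$.
\end{itemize}
In particular, the exponent $2/\pi$ in Theorem \ref{th:growth} cannot be lowered.
\end{theorem}

The policy behind part (ii) comes from the case of equality in Lemma \ref{le:response}. The bounded statistic most sensitive to a small drift $h$ is the sign of $\int h\,dX^i$. Each DM therefore plays the sign of a filter matched to $h_t=e^{t/\pi}$. The resulting mean field grows at exactly this rate from its initial size $N^{-1/2}$. At time $\frac\pi2\log N$ it is of order one and has a continuous limit law. The DMs then hold their actions fixed and read off its value.

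As an illustration, suppose that the DMs must agree on one of two targets, and that an opponent who knows the protocol blocks one target. The payoff is $\min_{s=\pm1}P(A^1=A^2=s)$. In the basic model its optimal value tends to $1/4$ before the threshold and to $1/2$ after it.

\section{Finite Exchangeability: Roles and Labels}

Common randomness does not reduce the expected cost of a team. The advantage of $\LEX^N$ over $\LCOS^N$ comes from negative correlation, which turns out to be much slower to generate.

\subsection{Dividing the Team into Two Groups}

\begin{itemize}
\item[{\bf Q2)}] {\it How evenly can identical DMs divide into two groups in time $T$?}
\end{itemize}

Let $\mathbb A=\{-1,1\}$ and $\Delta=\sum_iA^i$. Let $v_N(T)$ be the infimum of $\E\Delta^2$ over symmetric protocols of length $T$. Then $v_N(0)=N$, whereas $\Delta=0$ is possible in $\LEX^N$ for even $N$.

Our protocol uses the following measurement procedure, which is constructed in Appendix \ref{ap:measure}.

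\begin{lemma}\label{le:measure}
Consider the basic model and let $\tau\geq1$. Suppose that each DM holds a sign, and let $\bar A$ be the average of the signs. There is a symmetric procedure of length $\tau+12\tau^{3/4}$ after which DM$^i$ holds $Y^i=\bar A+\eta^i$, where:
\begin{itemize}
\item[(i)] $\eta=\eta^{1:N}$ is independent of the past, is exchangeable, and has the same law as $-\eta$. It is a $C$-Lipschitz function of a standard Gaussian vector, for the Euclidean norms.
\item[(ii)] $\sum_i\eta^i$ is centered Gaussian with variance at most $(1+6\tau^{-1/2})N/\tau$.
\item[(iii)] $\varrho:=\|\eta^1\|_2\le C(\tau^{-2}+(N\tau)^{-1/2})$.
\end{itemize}
\end{lemma}

The next theorem and its corollary are proved in Appendix \ref{ap:split}.

\begin{theorem}\label{th:split}
\leavevmode
\begin{itemize}
\item[(i)] Let Assumption \ref{as:1} hold and let $b_t(x,u,m)$ be affine in $m$. Then for all $N$ and $T$,
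\[
v_N(T)\geq\Big(1-C\sqrt{\frac{1+T}N}\Big)\frac N{(1+\sqrt T)^2}.
\]
\item[(ii)] In the basic model, $v_N(T)\le C(N/T+1)$ for all $N$ and $T>0$. If $T_N\to\infty$ and $T_N/N\to0$, then $v_N(T_N)=(1+o(1))N/T_N$.
\end{itemize}
\end{theorem}

Part (i) is a Cram\'er--Rao type argument, reminiscent of Ginibre's lower bound on particle number fluctuations \cite{Gin67}. We correlate $\Delta$ with a statistic built from the likelihood ratios $dP^i/dP$. Affinity gives an exact formula for the product of two such ratios, and this yields the sharp constant.

For part (ii), the DMs measure the imbalance, and members of the larger group switch with a small probability. A DM that relied on its own measurement would switch too often, and the randomness of the switches would dominate. Lemma \ref{le:measure} prevents this by bringing the individual estimates together while leaving their average almost unchanged.

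The theorem also determines the order of the loss due to symmetry in a team of the form considered in \cite{SSY24}, with a running cost and no separate signaling period.

\begin{corollary}\label{co:running}
In the basic model, add to each action a second coordinate $A^i_t\in\{-1,1\}$ that does not enter the dynamics, and let the cost be $\E\int_0^T(\frac1N\sum_iA^i_t)^2dt$. For large even $N$ and $2\le T\le N$, the optimal cost is zero, while the infimum over symmetric privately randomized policies lies between $c\log T/N$ and $C\log T/N$. Without the coupling, this infimum would be $T/N$.
\end{corollary}

The last unit of imbalance disappears at the scale $T\asymp N$, as shown in Appendix \ref{ap:exact}.

\begin{theorem}\label{th:exact}
Let $N$ be even.
\begin{itemize}
\item[(i)] Under Assumption \ref{as:1}, every symmetric protocol of length $T$ has $P(\Delta\ne0)\geq2^{-8}e^{-12T/N}$.
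\item[(ii)] In the basic model, if $T_N/N\to\infty$, there are symmetric protocols of length $T_N$ with $P(\Delta=0)\to1$.
\end{itemize}
\end{theorem}

\subsection{The Worst-Case Loss of Symmetric Policies}

\begin{itemize}
\item[{\bf Q3)}] {\it After how much signaling are identical DMs as good as distinguishable ones for every exchangeable task?}
\end{itemize}

Define
\[
\epsilon_N(T)=\sup_{\mathbb A,\,J}\Big(\inf_{\mu\in L^N(T)}\int J\,d\mu-\inf_{\mu\in L^N}\int J\,d\mu\Big),
\]
where $\mathbb A$ ranges over Polish spaces and $J:\mathbb A^N\to[0,1]$ over permutation invariant Borel functions. For example, $J$ may be the expected cost of a subsequent exchangeable team as a function of its $N$ policies. We will see that the worst task is to choose distinct labels in $\{1,\dots,N\}$.

Our labeling protocol uses a vote by repeated majorities, as in \cite{DGM11,FHK13,DKNV24}. We need the DMs to agree on the result even when the vote is tied. Appendix \ref{ap:vote} proves the following version.

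\begin{lemma}\label{le:vote}
In the basic model with $N$ large, there is a symmetric procedure of fixed length at most $C\log N$ with the following property. If the DMs start with arbitrary signs whose average is $s$, then the run determines a sign $\mathsf V$ such that all DMs output $\mathsf V$ with probability at least $1-N^{-3}$, and $P(\mathsf Vs<0)\le Ce^{-cNs^2}$.
\end{lemma}

Appendix \ref{ap:label} contains the proof of our last theorem.

\begin{theorem}\label{th:label}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumption \ref{as:1}, for all $N$ and $T>0$,
\[
\epsilon_N(T)\geq1-\exp\Big(-\Big(\sqrt{\log\tfrac{N+1}2}-\sqrt{\tfrac{(N+1)T}{2N^2}}\Big)_+^2\Big).
\]
In particular, $\epsilon_N(T_N)\to1$ if $T_N\le(2-\delta)N\log N$ for a fixed $\delta>0$.
\item[(ii)] In the basic model, there is an absolute constant $C$ such that $\epsilon_N(CN\log N)\to0$.
\end{itemize}
\end{theorem}

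For part (i), we take $N+1$ DMs and silence one of them. If the other $N$ succeed in choosing distinct labels, the labels identify the silent DM up to two candidates. But silencing a DM changes the law of the system by a relative entropy of at most about $T/(2N)$. The conclusion follows as in the converse for the energy needed to send one of $N$ messages over a Gaussian channel \cite{PPV11}.

For part (ii), the DMs choose orthogonal signals at random and resolve collisions by trying again, as in random access. A single test that is reliable for all DMs already takes time of order $N\log N$, so only a bounded number of such tests can be run in sequence. We therefore start later attempts with shorter tests, and lengthen a test only after the previous one has been passed.

\begin{remark}
The lower bounds in Theorems \ref{th:split}--\ref{th:label} remain true if the DMs are given common randomness, independent of the primitive variables, at time zero. It suffices to condition on it.
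\end{remark}

\section{Conclusion}

In the basic model, the classes of randomized policies of \cite{SSY24} are separated by the time needed to generate them. Positive correlation grows exponentially and produces common randomness at time $\frac\pi2\log N$. Negative correlation reduces the variance of a split only by a factor of about $T$, and distinct labels take time of order $N\log N$. Two questions are left open. One is the best constant in Theorem \ref{th:label}. The other is which couplings satisfying Assumption \ref{as:1}, beyond the basic model, attain the lower bounds.

\appendix

\section{Proofs of Lemmas \ref{le:response}--\ref{le:cons}}\label{ap:lemmas}

Let $P_0=\bigotimes_iP_{0,i}$ be the law of $Z^{1:N}$ when $dX^i_t=\sigma_t(X^i_t)dB^i_t$ with independent Brownian motions $B^i$. Each $B^i$ is a function of $X^i$. Put $\theta^i_t(m)=\sigma_t^{-1}(X^i_t)b_t(X^i_t,U^i_t,m)$ and $\mathcal E(M)=\exp(M_T-\frac12\langle M\rangle_T)$. Girsanov's theorem gives
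\begin{equation}\label{eq:dens}
\frac{dQ^i_h}{dP_{0,i}}=\mathcal E\Big(\int\theta^i_t(h_t)\cdot dB^i_t\Big),\qquad
\frac{dP^I}{dP_0}=\prod_{j=1}^N\mathcal E\Big(\int\theta^j_t(m^I_t)\cdot dB^j_t\Big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{le:response}]
Let $r=|h-h'|_T$. By \eqref{eq:dens} and Assumption \ref{as:1}(iii), $dQ^i_{h'}/dQ^i_h=\mathcal E(M)$ for a continuous $Q^i_h$-martingale $M$ with $\langle M\rangle_T\le r^2$. By the Dambis--Dubins--Schwarz theorem, $\mathcal E(M)=e^{B_\tau-\tau/2}$ for a Brownian motion $B$ and a stopping time $\tau\le r^2$. The process $|e^{B_s-s/2}-1|$ is a submartingale. Hence
\[
|Q^i_hf-Q^i_{h'}f|\le Q^i_h|\mathcal E(M)-1|\le\E|e^{rG-r^2/2}-1|=2P(|G|\le r/2)\le\sqrt{2/\pi}\;r.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{le:silent}]
The path $m^I$ and the factors with $j\notin I$ in \eqref{eq:dens} are functions of $(Z^j)_{j\notin I}$. Given these variables, the factor with index $i\in I$ is the density of $Q^i_h$ at $h=m^I$. Since $P_0$ is a product measure, (i) follows.

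For (ii), we have $dP^J/dP^I=\mathcal E(M)$ with
\begin{equation}\label{eq:M}
M=\sum_{j=1}^N\int\big(\theta^j_t(m^J_t)-\theta^j_t(m^I_t)\big)\cdot dW^j_t,\qquad\langle M\rangle_T\le N\Big(\frac{|I\triangle J|}N\Big)^2T,
\end{equation}
where the $W^j$ are the driving Brownian motions under $P^I$. It remains to use $\mathcal E(M)^q=\mathcal E(qM)\exp(\frac12q(q-1)\langle M\rangle_T)$.
\end{proof}

In what follows we write
\[
\Lambda^i=\frac{dP^i}{dP},\qquad\chi=(e^{T/N}-1)^{1/2}.
\]
By Lemma \ref{le:silent}(ii), $\|\Lambda^i-1\|_2\le\chi$. For $T\le N$ we have $\chi\le\sqrt{2T/N}$.

\begin{proof}[Proof of Lemma \ref{le:cons}]
Let $\rho$ be the average in the statement. Since $|\rho|\le2$, we may assume that $T\le N$. Define
\[
g^i=f^i-Q^i_{m^i}f^i,\qquad\rho^i=\frac1N\sum_{j\ne i}f^j-\frac1N\sum_{j=1}^NQ^j_{m^i}f^j,\qquad\varepsilon=\frac{1+\sqrt T}N .
\]
Since $|m-m^i|_T\le\sqrt T/N$, Lemma \ref{le:response} gives $|\rho-\frac1N\sum_ig^i|\le\varepsilon$ and $|\rho-\rho^i|\le\varepsilon$. The variable $\rho^i$ is a function of $(Z^j)_{j\ne i}$, so $\E^i\langle g^i,\rho^i\rangle=0$ by Lemma \ref{le:silent}(i). With $r=\|\rho\|_2$, this gives
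\[
\E\langle g^i,\rho^i\rangle=\E\big[\langle g^i,\rho^i\rangle(1-\Lambda^i)\big]\le2(r+\varepsilon)\chi .
\]
Therefore
\[
r^2\le\varepsilon r+\frac1N\sum_i\E\langle g^i,\rho\rangle\le\varepsilon r+2\varepsilon+2(r+\varepsilon)\chi .
\]
It follows that $r\le\varepsilon+2\chi+\sqrt{2\varepsilon(1+\chi)}\le C\sqrt{(1+T)/N}$.
\end{proof}

\section{Proof of Theorem \ref{th:growth}}\label{ap:growth}

We have $|\Phi_t|\le1$, and Lemma \ref{le:response} with horizon $t$ gives $|\Phi_t(h)-\Phi_t(h')|\le\sqrt a\,|h-h'|_t$. Picard iteration yields a unique fixed point $\bar m$.

Let $u_t=\|m_t-\bar m_t\|_2$ and $y_t=(\int_0^tu_s^2ds)^{1/2}$. Lemma \ref{le:cons} with horizon $t$ gives $\|m_t-\Phi_t(m)\|_2\le e_t:=C\sqrt{(1+t)/N}$. Hence
\[
u_t\le\|\Phi_t(m)-\Phi_t(\bar m)\|_2+e_t\le\sqrt a\,y_t+e_t .
\]
Put $w=(y^2+e^2)^{1/2}$. Since $(e^2)'\le e^2$ and $a<1$, for almost every $t$,
\[
2ww'\le(\sqrt a\,y+e)^2+e^2\le aw^2+4ew .
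\]
Thus $w'\le\frac a2w+2e$, and
\[
w_t\le\exp(at/2)\Big(e_0+2\int_0^\infty\exp(-as/2)\,e_s\,ds\Big)\le\frac{C\exp(at/2)}{\sqrt N}.
\]
The first bound follows because $u\le2w$. By \eqref{eq:dens}, the relative entropy equals
\[
\frac12\sum_i\E\int_0^T|\theta^i_t(m_t)-\theta^i_t(\bar m_t)|^2dt\le\frac N2y_T^2,
\]
which gives the second bound.\qed

\section{Proof of Theorem \ref{th:common}}\label{ap:common}

\noindent{\bf Part (i).} For a symmetric protocol, the laws $Q^i_{\bar m}$ are all equal to one law $Q$. Relative entropy with respect to a product measure is superadditive. So the law $P_k$ of $Z^{1:k}$ satisfies
\[
H(P_k\,|\,Q^{\otimes k})\le\frac{Ce^{aT_N}}{\lfloor N/k\rfloor}\to0 .
\]
By Pinsker's inequality, the law of $A^{1:k}$ is within $o(1)$ in total variation of the $k$-th power of its first marginal. Every limit is therefore i.i.d. Conversely, i.i.d.\ laws are generated by the seeds alone.

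\medskip
\noindent{\bf Part (ii).} Put $t_N=a^{-1}\log N$, so that $e^{at_N/2}=\sqrt N$.

\medskip
\noindent{\it Step 1: the policy.} DM$^i$ draws a standard normal variable $V^i_0$ from its seed. On $[0,t_N]$ it uses
\[
dV^i_t=-\tfrac a2V^i_t\,dt+\sqrt a\,dX^i_t,\qquad U^i_t=\sgn(V^i_t).
\]
Then $V^i=O^i+h$, where $O^i_0=V^i_0$, $dO^i_t=-\frac a2O^i_tdt+\sqrt a\,dW^i_t$, $h_0=0$ and $h'=-\frac a2h+\sqrt a\,m$. The $O^i$ are independent stationary Ornstein--Uhlenbeck processes of unit variance. Define
\[
\xi_t(x)=\frac1{\sqrt N}\sum_i\big(\sgn(x+O^i_t)-\varphi(x)\big),\qquad F(x)=-\tfrac a2x+\sqrt a\,\varphi(x).
\]
With this notation,
\begin{equation}\label{eq:h}
m_t=\varphi(h_t)+N^{-1/2}\xi_t(h_t),\qquad h'_t=F(h_t)+\sqrt{a/N}\,\xi_t(h_t).
\end{equation}
For fixed $t$, $\xi_t$ is a multiple of the empirical process of $N$ independent normal variables. By the Dvoretzky--Kiefer--Wolfowitz inequality, $k_t:=\sup_x|\xi_t(x)|$ satisfies $\E k_t^2\le C$. By Donsker's theorem, $\xi_t(x_N)-\xi_t(0)\to0$ in probability whenever $x_N\to0$ in probability.

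\medskip
\noindent{\it Step 2: linearization.} Since $\varphi'(0)=\sqrt a$, we have $F'(0)=a/2$. The function $F$ is smooth, odd, and strictly concave on $(0,\infty)$, and it has a unique positive zero $x_*$, which is simple. Therefore
\[
\Psi(x)=x\exp\Big(\int_0^x\Big(\frac a{2F(y)}-\frac1y\Big)dy\Big)
\]
is a smooth increasing bijection from $(-x_*,x_*)$ onto $\mathbb R$, with $\Psi'(0)=1$ and $\Psi'F=\frac a2\Psi$.

Fix $K>0$. Let $\tau$ be the first time in $[0,t_N]$ at which $|\Psi(h_t)|=K$, and let $\tau=\infty$ if there is none. By \eqref{eq:h}, for $t\le\tau\wedge t_N$,
\begin{equation}\label{eq:psi}
\Psi(h_t)=e^{a(t-t_N)/2}\sqrt a\int_0^te^{-as/2}\Psi'(h_s)\xi_s(h_s)\,ds .
\end{equation}
Before $\tau$, $\Psi'(h_s)$ is bounded by a constant $C_K$. Also, $I_N:=\int_0^{t_N}e^{-as/2}k_s\,ds$ has mean at most $C$. So \eqref{eq:psi} shows that $h_s\to0$ in probability for each fixed $s$. Consider
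\[
I'_N:=\int_0^{\tau\wedge t_N}e^{-as/2}\,\big|\Psi'(h_s)\xi_s(h_s)-\xi_s(0)\big|\,ds .
\]
The integrand tends to zero in probability for each $s$, and it is at most $(C_K+1)e^{-as/2}k_s$. Since $\E k_s^2\le C$, we obtain $\E I'_N\to0$.

On $\{\tau\le t_N\}$, \eqref{eq:psi} gives $K\le I_N+I'_N$. Hence $\limsup_NP(\tau\le t_N)\le C/K$. On the complementary event,
\[
|\Psi(h_{t_N})-\zeta_N|\le I'_N,\qquad\zeta_N:=\sqrt a\int_0^{t_N}e^{-as/2}\xi_s(0)\,ds .
\]
The variable $\zeta_N$ is a normalized sum of bounded centered i.i.d.\ variables, so it converges in law to a centered Gaussian variable $\zeta$. The variance of $\zeta$ is positive, because $\sgn(O^1_s)$ and $\sgn(O^1_t)$ are positively correlated for all $s,t$. Letting $K\to\infty$ and using \eqref{eq:h}, we conclude that $m_{t_N}$ converges in law to $\varphi(\Psi^{-1}(\zeta))$. This limit has a continuous distribution function $F_*$.

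\medskip
\noindent{\it Step 3: reading the mean field.} Each DM keeps its action fixed on $[t_N,T_N]$ and computes
\[
z^i=F_*\Big(\frac{X^i_{T_N}-X^i_{t_N}}{T_N-t_N}\Big)=F_*\Big(m_{t_N}+\frac{G^i}{\sqrt{T_N-t_N}}\Big).
\]
Since $T_N-t_N\to\infty$, the vector $(z^1,\dots,z^k)$ converges in law to $(z,\dots,z)$, with $z$ uniform on $[0,1]$.

Given a finite mixture $\sum_lp_l\mu_l^{\otimes\mathbb N}$, partition $[0,1]$ into intervals of lengths $p_l$. If $z^i$ lies in the $l$-th interval, DM$^i$ draws its output from $\mu_l$ with fresh private randomness. This shows that the mixture lies in $L(T_\bullet)$. Finite mixtures are dense in $\LCOS=\LEX$, and $L(T_\bullet)$ is closed by a diagonal argument. Since limits of exchangeable laws are exchangeable, $L(T_\bullet)=\LEX$.

\medskip
Finally, if either bound in Theorem \ref{th:growth} held with a smaller exponent, the proof of (i) would apply to $T_N=t_N+\log\log N$. For $\mathbb A=\{-1,1\}$, this would contradict (ii).\qed

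\section{Proof of Lemma \ref{le:measure}}\label{ap:measure}

The procedure is a discrete form of Kuramoto synchronization \cite{Kur84}. Put $s_k=\tau^{-1/2-k/4}$ and $\omega_k=\tau^{-1/8}/s_k$. Then
\[
\omega_k^{-1}\tau^{-3/8}=\omega_k^2s_k^3=s_{k+1},\qquad s_6=\tau^{-2}.
\]
Each DM first plays its sign for time $\tau$ and divides its state increment by $\tau$. This gives $Y^i_0=\bar A+s_0G^i_0$.

In stage $k=0,\dots,5$, DM$^i$ plays $\sin(\omega_kY^i_k)$ for time $\tau^{3/4}$ and then $\cos(\omega_kY^i_k)$ for time $\tau^{3/4}$. Let $\mathsf s^i$ and $\mathsf c^i$ be its two state increments divided by $\tau^{3/4}$. It sets
\begin{align}
Y^i_{k+1}&=Y^i_k+\omega_k^{-1}\big(\mathsf s^i\cos(\omega_kY^i_k)-\mathsf c^i\sin(\omega_kY^i_k)\big)\nonumber\\
&=Y^i_k+\frac1{N\omega_k}\sum_j\sin\big(\omega_k(Y^j_k-Y^i_k)\big)+s_{k+1}G^i_{k+1}.\label{eq:kur}
\end{align}
Given everything before the stage, the $G^i_{k+1}$ are independent standard normal variables, because $\sin^2+\cos^2=1$. Thus all the $G^i_k$ are i.i.d.\ and independent of the past. The output is $Y^i=Y^i_6$.

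The recursion \eqref{eq:kur} commutes with a common translation. So $\eta$ is a function of $(G^i_k)$ alone, and this function is odd and commutes with permutations of the DMs. The Jacobian of \eqref{eq:kur} with respect to $Y_k$ is symmetric and has absolute row sums at most $3$. Its norm is therefore at most $3$, and (i) follows.

The sine terms cancel when summed over $i$. Hence $\sum_i\eta^i=\sum_{k=0}^6s_k\sum_iG^i_k$, which gives (ii).

For (iii), let $D^i_k=Y^i_k-\frac1N\sum_jY^j_k$ and $g(x)=\sin x-x$. Since $\sum_jD^j_k=0$,
\[
D^i_{k+1}=\frac1{N\omega_k}\sum_jg\big(\omega_k(D^j_k-D^i_k)\big)+s_{k+1}\Big(G^i_{k+1}-\frac1N\sum_jG^j_{k+1}\Big).
\]
From $|g(x)|\le|x|^3/6$ and exchangeability, we get for every $q\geq1$ that
\[
\|D^1_{k+1}\|_q\le\tfrac43\omega_k^2\|D^1_k\|_{3q}^3+s_{k+1}\|G\|_q .
\]
Induction on $k$ gives $\|D^1_k\|_q\le C_{k,q}s_k$, with constants depending only on $k$ and $q$. Thus $\|D^1_6\|_2\le C\tau^{-2}$. Together with (ii), this proves (iii).\qed

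\section{Proofs of Theorem \ref{th:split} and Corollary \ref{co:running}}\label{ap:split}

\noindent{\bf Part (i).} Let $\delta=\sqrt{(1+T)/N}$. We may assume that $\delta$ is below a small absolute constant and that $\E\Delta^2\le N$, since the bound is otherwise trivial. Let $\phi(h)=Q^i_h\alpha$, which by symmetry does not depend on $i$. Define
\[
g^i=A^i-\phi(m^i),\qquad\Theta=\sum_{i=1}^Ng^i\Lambda^i .
\]
We will use the inequality $\E\Delta^2\geq(\E[\Theta\Delta])^2/\E\Theta^2$.

\medskip
\noindent{\it Step 1: the numerator.} By Lemma \ref{le:silent}(i),
\[
\E[\Theta\Delta]=N\E^1[g^1\Delta]=N\E^1[g^1A^1]=N\big(1-\E^1\phi(m^1)^2\big).
\]
By Lemma \ref{le:cons}, $\|\phi(m)\|_2\le\|\Delta\|_2/N+C\delta\le C\delta$. By Lemmas \ref{le:response} and \ref{le:silent}(ii),
\[
\E^1\phi(m^1)^2\le\E\phi(m)^2+2\sqrt T/N+\chi\le C\delta .
\]
Hence $\E[\Theta\Delta]\geq(1-C\delta)N$.

\medskip
\noindent{\it Step 2: the denominator.} The diagonal terms satisfy
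\[
\E(g^1\Lambda^1)^2=\E^1(g^1)^2+\E\big[(g^1)^2\Lambda^1(\Lambda^1-1)\big]\le1+4e^{T/(2N)}\chi\le1+C\delta .
\]
For the other terms, write $\Lambda^i=\mathcal E(M^i)$ as in \eqref{eq:M}. Since $b$ is affine in $m$, we have $dP^{12}/dP=\mathcal E(M^1+M^2)$. Therefore
\[
\Lambda^1\Lambda^2=e^{S}\,\frac{dP^{12}}{dP},\qquad S:=\langle M^1,M^2\rangle_T,\qquad|S|\le T/N .
\]
For $i=1,2$, let $\tilde g^i=A^i-\phi(m^{12})$. By Lemma \ref{le:response}, $|g^i-\tilde g^i|\le\sqrt T/N$. By Lemma \ref{le:silent}(i), $\E^{12}[\tilde g^1\tilde g^2]=0$ and $\E^{12}(\tilde g^i)^2\le1$. Thus
\begin{align*}
\E[g^1\Lambda^1g^2\Lambda^2]&=\E^{12}\big[\tilde g^1\tilde g^2(e^S-1)\big]+\E^{12}\big[(g^1g^2-\tilde g^1\tilde g^2)e^S\big]\\
&\le e^{T/N}\Big(\frac TN+\frac{2\sqrt T}N+\frac T{N^2}\Big).
\end{align*}
Summing the $N$ diagonal terms and the $N(N-1)$ other terms gives
\[
\E\Theta^2\le(1+C\delta)N+e^{T/N}N(T+2\sqrt T)\le(1+C\delta)N(1+\sqrt T)^2 .
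\]
Together with Step 1, this proves (i).

\medskip
\noindent{\bf Part (ii).} Let $p(y)=|y|/(1+|y|)$, which is even and $1$-Lipschitz. In a \emph{round with parameter $\tau$}, the DMs apply Lemma \ref{le:measure} to their current signs $A^i$. Then each DM with $A^iY^i>0$ changes its sign with probability $p(Y^i)$, using a private coin. Let $\Delta=N\bar A$ and $\Delta'$ be the imbalances before and after the round.

\medskip
\noindent{\it Step 1: one round.} Given $A^{1:N}$ and $Y^{1:N}$, the expected decrease of the sign of DM$^i$ is
\[
(A^i+\sgn Y^i)\,p(Y^i)=Y^i+(A^i-Y^i)\,p(Y^i).
\]
Summing over $i$ gives $\Delta'=-\sum_i\eta^i+R_1-R_2+R_3$, where
\[
R_1=\sum_i\eta^ip(\bar A+\eta^i),\qquad R_2=\sum_i(A^i-\bar A)\,p(Y^i),
\]
and $R_3$ is the centered contribution of the coins. We bound these terms conditionally on $A^{1:N}$. Note first that $N\E p(Y^1)\le|\Delta|+N\varrho$ and $\varrho\le C$.

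The coins are independent, so $\E R_3^2\le4N\E p(Y^1)$. The $Y^i$ are exchangeable and $\sum_i(A^i-\bar A)=0$, so
\[
\E R_2^2=\sum_i(A^i-\bar A)^2\,\big(\E p(Y^1)^2-\E[p(Y^1)p(Y^2)]\big)\le N\E p(Y^1).
\]
By symmetry, $\E[\eta^1p(\eta^1)]=0$, and hence $|\E R_1|\le|\Delta|\varrho$. The function $y\mapsto yp(\bar A+y)$ has slope at most $|\bar A|+2|y|$ in absolute value. The Gaussian Poincar\'e inequality and Lemma \ref{le:measure}(i) then give
\[
\Var R_1\le CN(\bar A^2+\varrho^2)\le C(|\Delta|+N\varrho).
\]
We now remove the conditioning and put $x=\|\Delta\|_2$. By Lemma \ref{le:measure}(ii),
\[
\|\Delta'\|_2\le(1+3\tau^{-1/2})\sqrt{N/\tau}+\varrho x+C\sqrt{x+N\varrho}.
\]
If $x\le2\sqrt N$, then $\varrho x\le C\sqrt{N\varrho}$. By Lemma \ref{le:measure}(iii), $\sqrt{N\varrho}\le C\big(\sqrt N/\tau+(N/\tau)^{1/4}\big)$.

Let $u(T)=\sqrt{v_N(T)}$, which is nonincreasing and at most $\sqrt N$. Appending one round to a nearly optimal protocol of length $T$ gives
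\begin{equation}\label{eq:rec}
u(T+\tau+12\tau^{3/4})\le(1+C\tau^{-1/2})\sqrt{N/\tau}+C(N/\tau)^{1/4}+C\sqrt{u(T)} .
\end{equation}

\medskip
\noindent{\it Step 2: iteration.} For $T\geq13$, take $\tau=T/13$ in \eqref{eq:rec}. This yields
\[
u(2T)\le C\big(\sqrt{N/T}+1\big)+\tfrac12u(T).
\]
For $T\le26$ we have $u(T)\le\sqrt{26N/T}$. Since $\frac12<\frac1{\sqrt2}$, induction gives $u(T)\le C(\sqrt{N/T}+1)$ for all $T>0$. This is the first claim.

Now let $T_N\to\infty$ with $T_N/N\to0$, and fix $\varepsilon\in(0,\frac12)$. Apply \eqref{eq:rec} with $T=\varepsilon T_N$ and $\tau=(1-2\varepsilon)T_N$. The total length is at most $T_N$ for large $N$, and the last two terms are $O((N/T_N)^{1/4})$. Hence $\limsup_NT_Nv_N(T_N)/N\le(1-2\varepsilon)^{-1}$. Letting $\varepsilon\to0$ and using part (i) completes the proof.\qed

\begin{proof}[Proof of Corollary \ref{co:running}]
Fixed opposite roles for two halves of the team have cost zero. Under a symmetric policy, the $A^i_t$ are the outputs of a symmetric protocol of length $t$. By Theorem \ref{th:split}(i), the cost for large $N$ is at least
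\[
\int_0^{T\wedge cN}\frac{dt}{4N(1+t)}\geq\frac{c\log T}N .
\]
For the upper bound, use independent fair signs on $[0,2)$. For each $k\geq0$, run a fresh protocol from Theorem \ref{th:split}(ii) on $[2^k,2^{k+1})$, and use its outputs as the second coordinates on $[2^{k+1},2^{k+2})$. Each of these $O(\log T)$ intervals costs at most $C/N$. Without the coupling the $A^i_t$ are i.i.d., so the expected running cost is at least $1/N$, with equality for fair signs.
\end{proof}

\section{Proof of Theorem \ref{th:exact}}\label{ap:exact}

\noindent{\bf Part (i).} We may assume that $P(\Delta=0)\geq\frac12$. Let
\[
E_1=\Big\{\sum_{j\geq3}A^j=0,\ A^1\ne A^2\Big\},\qquad E_2=\Big\{\sum_{j\geq3}A^j=0,\ A^1=A^2\Big\}.
\]
By exchangeability, $P(A^1\ne A^2\,|\,\Delta=0)\geq\frac12$, so $P(E_1)\geq\frac14$. Under $P^{12}$, the outputs $A^1$ and $A^2$ are i.i.d.\ given the other DMs. Hence $P^{12}(E_1)\le P^{12}(E_2)$. Two applications of the Cauchy--Schwarz inequality and Lemma \ref{le:silent}(ii) give
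\[
P(E_1)^4\le e^{8T/N}P^{12}(E_1)^2\le e^{8T/N}P^{12}(E_2)^2\le e^{12T/N}P(E_2).
\]
Since $E_2\subset\{\Delta\ne0\}$, the claim follows.

\medskip
\noindent{\bf Part (ii).} Consider a round as in Appendix \ref{ap:split}, but first with $\eta$ replaced by zero. If $|\Delta|=2k$, the number $B$ of switches is binomial with $N/2+k$ trials and mean $k$, and $|\Delta'|=2|B-k|$. For $k=0$ we have $B=0$. For $k=1$, $\E|B-1|=2P(B=0)\le2/e<\frac34$. For $k\geq2$, $\E|B-k|\le\sqrt k\le\frac34k$.

The switching probability is $1$-Lipschitz in $Y^i$. Coupling the coins therefore shows that the actual round satisfies
\[
\E|\Delta'|\le\tfrac34\E|\Delta|+2N\varrho .
\]
Let $K=T_N/N$. By Theorem \ref{th:split}(ii), a protocol of length $N$ achieves $\E|\Delta|\le C$. Follow it by $n=\lfloor\sqrt K/14\rfloor$ rounds with $\tau=\sqrt KN$. For large $K$ the total length is at most $T_N$, and $N\varrho\le CK^{-1/4}$. At the end,
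\[
P(\Delta\ne0)\le\E|\Delta|\le C(3/4)^n+CK^{-1/4}\to0 .\eqno\qed
\]

\section{Proof of Lemma \ref{le:vote}}\label{ap:vote}

There is an absolute constant $\kappa\in(0,1)$ with the following property: for large $N$, the average of $N$ i.i.d.\ signs has modulus at least $2\kappa/\sqrt N$ with probability at least $\frac12$, whatever their mean. This follows from the Berry--Esseen theorem if the mean has modulus at most $\frac12$, and from Hoeffding's inequality otherwise. Put $\lambda=12/\kappa$.

In one step, each DM plays its current sign for time $\lambda^2$ and replaces it by the sign of its state increment. Let $s_k$ be the average sign after $k$ steps, with $s_0=s$. Given the past, the signs after step $k+1$ are i.i.d.\ with mean $\varphi(\lambda s_k)$. By concavity,
\begin{equation}\label{eq:phi}
\varphi(x)\geq\tfrac23\min(x,1)\qquad\text{for }x\geq0.
\end{equation}
Since $\lambda\geq4$, Hoeffding's inequality gives, for $s_k>0$,
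\begin{equation}\label{eq:double}
P\big(s_{k+1}<2\min(s_k,\tfrac14)\,\big|\,s_k\big)\le\exp\big(-N\min(\lambda s_k,1)^2/72\big),
\end{equation}
and symmetrically for $s_k<0$. We run $n=\lceil20\log N\rceil$ steps and put $\mathsf V=\sgn(s_n)$. Finally, each DM plays its sign for time $160\log N$ and outputs the sign of its state increment.

\medskip
\noindent{\it Agreement.} Let $f(x)=\min\{1,\kappa/(\sqrt N|x|)\}$ for $|x|<\frac14$, and $f(x)=0$ otherwise. We claim that
\[
\E[f(s_{k+1})\,|\,s_k]\le\tfrac34f(s_k)+e^{-N/72}.
\]
For $|s_k|\le\kappa/\sqrt N$ this follows from the choice of $\kappa$, and for $|s_k|\geq\frac14$ it follows from \eqref{eq:double}. In the remaining case, put $y=1/f(s_k)\geq1$. By \eqref{eq:double}, the left side is at most $\frac1{2y}+e^{-2y^2}+e^{-N/72}$, and $e^{-2y^2}\le\frac1{4y}$. This proves the claim.

Since $f\geq4\kappa/\sqrt N$ on $(-\frac14,\frac14)$, for large $N$ we get
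\[
P(|s_n|<\tfrac14)\le\frac{\sqrt N}{4\kappa}\big((3/4)^n+4e^{-N/72}\big)\le N^{-4}.
\]
If $|s_n|\geq\frac14$, each output differs from $\mathsf V$ with probability at most $\exp(-160\log N/32)=N^{-5}$. A union bound gives the first assertion.

\medskip
\noindent{\it Correctness.} By symmetry let $s>0$. We may assume that $Ns^2\geq72$. By \eqref{eq:double}, the inequalities $s_k\geq\min(2^ks,\frac14)$ hold for all $k\le n$, except with probability at most
\[
\sum_{k\geq0}e^{-4^kNs^2/72}+ne^{-N/72}\le Ce^{-cNs^2}.\eqno\qed
\]

\section{Proof of Theorem \ref{th:label}}\label{ap:label}

Let $p_N(T)$ be the supremum, over symmetric protocols of length $T$ with $\mathbb A=\{1,\dots,N\}$, of the probability that all outputs are distinct. Then
\[
\epsilon_N(T)=1-p_N(T).
\]
Indeed, taking for $J$ the indicator of a repeated label gives ``$\geq$''. Conversely, given any $J$ and a near minimizer $(x_1,\dots,x_N)$ of $J$, let a DM with label $l$ output $x_l$. This gives ``$\le$''.

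\medskip
\noindent{\bf Part (i).} Fix a protocol with success probability $p$. Let $N+1$ DMs use it, keeping the factor $1/N$ in the mean field. In this enlarged system, let $\hat P$ be the law when nobody is silent, and let $\hat P^j$ be the law when DM$^j$ is silent. Let $E_j$ be the event that the outputs of the DMs other than $j$ are distinct.

Under $\hat P^j$, the DMs other than $j$ form the original system, so $\hat P^j(E_j)=p$. Among $N+1$ outputs in $\{1,\dots,N\}$ some two coincide, and $E_j$ can occur only if $j$ is one of these two. Hence $\sum_j\hat P(E_j)\le2$. So for some $j$ we have $\hat P(E_j)\le e^{-\ell}$, where $\ell=\log\frac{N+1}2$.

The calculation in \eqref{eq:M}, now with $N+1$ terms, bounds the $q$-th moment of $d\hat P^j/d\hat P$ under $\hat P$ by $e^{q(q-1)s}$, where $s=(N+1)T/(2N^2)$. H\"older's inequality gives
\[
\log p\le-(1-1/q)\ell+(q-1)s\qquad\text{for all }q>1 .
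\]
If $s<\ell$, the choice $q=\sqrt{\ell/s}$ yields $\log p\le-(\sqrt\ell-\sqrt s)^2$. Otherwise there is nothing to prove.

\medskip
\noindent{\bf Part (ii).} We describe a protocol whose schedule is determined by the results of votes from Lemma \ref{le:vote}. Each DM follows the schedule determined by its own outputs in these votes, and it stops at a deadline $CN\log N$, with label $1$ if it has not obtained one. We analyze the idealized process in which each result $\mathsf V$ is announced to all DMs. The two processes agree until some DM misreads a vote. There are $O(N\log N)$ votes at most before the deadline, so this has probability $o(1)$.

\medskip
\noindent{\it Step 1: slots and questions.} A \emph{frame} is a time interval of length $N$. We use a countable set of \emph{slots}, and assign to the slots mutually orthogonal functions $w:[0,N]\to\{-1,1\}$, such as the Rademacher functions. In a frame, a DM that occupies a slot plays the function of that slot, and any other DM plays zero. If $n$ DMs occupy the slot with function $w$, then
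\[
\frac1{\sqrt N}\int w\,dX^i=\frac n{\sqrt N}+G^i .
\]
These Gaussian variables are independent across DMs, slots and frames. Thus $r$ frames with the same occupancy give every DM a number $n\sqrt{r/N}+G^i$ for this slot.

To ask the \emph{question} ``is $n>j$?'', each DM takes the sign of the difference between its number and $(j+\frac12)\sqrt{r/N}$, and the DMs vote. Let $r\le N$. By \eqref{eq:phi}, the signs are i.i.d.\ with a mean that has the correct sign and modulus at least $\frac13\sqrt{r/N}$. By Hoeffding's inequality, their average has the correct sign and modulus at least $\frac16\sqrt{r/N}$, except with probability $e^{-r/72}$. By Lemma \ref{le:vote}, the answer is therefore wrong with probability at most $C_0e^{-c_0r}$, for absolute constants $C_0$ and $c_0$.

Put $K=\lceil4\sqrt{\log N}\rceil$. Let $\underline r$ and $\bar r$ be the smallest powers of two with $\underline r\geq C_1\sqrt{\log N}$ and $\bar r\geq C_1\log N$. We fix $C_1$ so large that, for large $N$,
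\begin{equation}\label{eq:par}
2^K(\log N)^2C_0\le e^{c_0\underline r/2},\qquad\sum_{r\geq\underline r}e^{-c_0r/4}\le2^{-K-1},\qquad e^{-c_0\bar r/2}\le N^{-4},
\end{equation}
where the sum is over integers.

\medskip
\noindent{\it Step 2: forming small groups.} Each DM chooses one of $N$ slots uniformly and occupies it for $\bar r$ frames. Let $n_l$ be the number of DMs in slot $l$, and call these DMs group $l$. With probability $1-o(1)$,
\begin{equation}\label{eq:good}
\max_ln_l\le\log N,\qquad\sum_ln_l^2\le3N .
\end{equation}
Indeed, $P(n_l\geq k)\le1/k!$, while $\sum_ln_l^2$ has mean $2N-1$ and variance at most $2N$.

For each $l$, the DMs ask ``is $n_l>j$?'' for $j=0,1,\dots$ until the answer is no. If all answers are correct, this takes $2N$ votes. The first wrong answer must occur among these $2N$ questions, so it has probability at most $2NC_0e^{-c_0\bar r}=o(1)$. From now on we condition on an outcome of this step in which \eqref{eq:good} holds and all the $n_l$ are known.

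It remains to rank the members of each group, since a member of group $l$ can then take the label $\sum_{l'<l}n_{l'}$ plus its rank. Groups with at most one member need no further work.

\medskip
\noindent{\it Step 3: ranking a group.} A group of size $n\geq2$ makes attempts $k=1,\dots,K$. In attempt $k$, each member chooses uniformly among $2^kn^2$ slots reserved for this group and attempt. The group then runs successive \emph{tests} of lengths
\[
r=r_k,\ 2r_k,\ 4r_k,\ \dots,\ \bar r,\qquad r_k=\max(2^{-k}\bar r,\underline r).
\]
A test of length $r$ uses $r$ new frames and then asks, for each of the $2^kn^2$ slots, whether it is occupied. The test is passed if exactly $n$ slots are declared occupied. A test that is not passed ends the attempt in failure. If the test of length $\bar r$ is passed, the group is finished, and each member takes the rank of its slot among those declared occupied.

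All groups use the same frames. After each frame, the whole team holds the votes for the tests that have just ended, in a fixed order. Different groups use disjoint sets of independent Gaussian variables and private coins, and each vote uses fresh Brownian increments. The groups therefore evolve independently.

\medskip
\noindent{\it Step 4: correctness.} Call a test \emph{faulty} if one of its answers is wrong. By \eqref{eq:par} and \eqref{eq:good}, a test of length $r$ is faulty with conditional probability at most $e^{-c_0r/2}$, given the past. A test that is not faulty is passed if and only if the members chose distinct slots. In attempt $k$, the probability of a collision is at most $2^{-k-1}$. By \eqref{eq:par}, the attempt thus fails with conditional probability at most $2^{-k}$.

Consequently, attempt $k$ is reached with probability at most $2^{-k(k-1)/2}$, and all $K$ attempts fail with probability at most $2^{-K^2/2}\le N^{-5}$. Some test of length $\bar r$ is faulty with probability at most $KN^{-4}$. By a union bound, with probability $1-o(1)$ every group finishes with correct ranks.

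\medskip
\noindent{\it Step 5: the number of frames.} For a given group, let $F_k$ be the largest length of a faulty test in attempt $k$, with $F_k=0$ if there is none. An attempt that fails at its first test uses $r_k$ frames. Suppose instead that it passes the test of length $r/2$ and fails the test of length $r$. Then one of these two tests is faulty, so the attempt uses at most $2r\le4F_k$ frames. A successful attempt uses at most $2\bar r$ frames. The group therefore uses at most
\[
3\bar r+K\underline r+4\sum_{k\le K}F_k
\]
frames. By \eqref{eq:par}, the conditional mean of $e^{c_0F_k/4}$ given the earlier attempts is at most $1+\sum_{r\geq\underline r}e^{-c_0r/4}\le2$. Hence, for large $N$,
\[
P\Big(\sum_{k\le K}F_k>2\bar r\Big)\le2^Ke^{-c_0\bar r/2}\le N^{-3}.
\]
With probability $1-o(1)$, all groups stop within $11\bar r+K\underline r=O(\log N)$ frames.

\medskip
\noindent{\it Step 6: the number of votes.} Attempt $k$ contains at most $k+1$ tests. So the number $\nu_l$ of votes held for group $l$ in Step 3 satisfies
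\[
\|\nu_l\|_2\le n_l^2\sum_{k\geq1}(k+1)2^k2^{-k(k-1)/4}\le Cn_l^2 .
\]
By independence and \eqref{eq:good}, $\sum_l\nu_l$ has mean at most $CN$ and variance at most $CN(\log N)^2$. By Chebyshev's inequality, it is at most $CN$, with a larger $C$, with probability $1-o(1)$.

In total, with probability $1-o(1)$ the protocol assigns distinct labels using $O(\log N)$ frames of length $N$ and $O(N)$ votes of length $O(\log N)$. It therefore meets the deadline $CN\log N$ for a sufficiently large absolute constant $C$.\qed

\end{document}
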